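# On the Convergence of FORCE Learning in Linear Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** FORCE learning trains a recurrent network by running recursive least squares on its readout while the network is driven by its own output. We determine whether this procedure converges in large Gaussian linear reservoirs. For every gain below one and every finite sum of sinusoids, we prove that the training error from a random initial state is small at all times and vanishes in mean square. If an arbitrarily weak, vanishing noise is added to the feedback, then with high probability the error tends to zero and the weights converge to an exact generator with no exponentially growing mode. The same conclusions hold for general linear reservoirs under a frequency-domain condition and a bound on the initial energy. In contrast, FORCE almost surely fails in a generic reservoir of minimal size, where teacher forcing succeeds. The proof rests on a second-moment identity that remains valid, up to a bounded error, during closed-loop learning.

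## I. Introduction

Learning to generate a signal autonomously is a basic task for recurrent networks. The FORCE algorithm of Sussillo and Abbott [1] is a standard method for it in reservoir computing and theoretical neuroscience [2], [3]. Under teacher forcing [4], the target drives the network during training, and learning is an ordinary regression. Under FORCE, the network receives its own output, so the regressors depend on the weights being learned.

Qian and Fiete [5] separate three requirements for success: a solution must exist, the algorithm must reach it, and it must be stable. To our knowledge, there is no proof that FORCE reaches a solution, or that the solution it reaches is stable, even for the random linear reservoir and sinusoidal target studied in [6]. Classical adaptive identification theory requires a loop gain strictly below one, whereas a generator has gain exactly one at its own frequencies.

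We resolve this question for the linear model. Our starting point is an idea of Kaplan, Padoan and Bizyaeva [7]. For a teacher-forced reservoir, they integrate the derivative of $rr^\top$ and substitute the normal equations, obtaining a homogeneous Lyapunov equation for the trained network. We show that this equation survives under FORCE with an error that stays bounded while the second moments grow linearly. This precision decouples the target frequencies and reduces learning to one slow oscillator per frequency. We use the reduction to prove convergence and dominance under a frequency-domain condition, and then verify the condition for Gaussian reservoirs.

Section II sets up the model. Section III proves the general results. Section IV treats Gaussian reservoirs, where FORCE succeeds, and minimal reservoirs, where it fails. Section V extends the error bounds to a class of nonlinear networks, and Section VI states what remains open.

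## II. Background

### A. Notation and Preliminaries

We write $|x|$ for the Euclidean norm, $x^*$ for the conjugate transpose, and $\|x\|_G^2=x^*Gx$. In Sections III and V, constants in $O(\cdot)$ may depend on the sample path unless stated otherwise. We use three standard facts.

**(P1)** Let $(A,b)$ be controllable of dimension $n$. Then $w\mapsto\det(sI-A)\,w^\top(sI-A)^{-1}b$ is a bijection onto the polynomials of degree less than $n$. Hence the vectors $(s_jI-A)^{-1}b$ at $m\le n$ distinct points are independent. If $m<n$, they remain independent when $b$ is added.

**(P2)** If $N$ is a centered Gaussian vector in $\mathbb C^d$ with $\mathbb E|N|^2\ge\Sigma^2>0$, then $\mathbb P(|N-x|\le\kappa\Sigma)\le C_d\kappa$ for every $x$.

**(P3)** The eigenvalues of $n\times n$ matrices $A,A'$ can be matched to within $4(\|A\|+\|A'\|)^{1-1/n}\|A-A'\|^{1/n}$ [8, Ch. VIII].

### B. FORCE Learning

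The target is a sum of $k$ sinusoids with distinct positive frequencies,

$$f(t)=\sum_{\omega\in\Omega}c_\omega e^{i\omega t},\qquad \Omega=\{\pm\omega_1,\dots,\pm\omega_k\},\qquad c_{-\omega}=\bar c_\omega\neq0 .$$

The reservoir has state $r\in\mathbb R^n$, output $z=w^\top r$ and error $u=z-f$. Throughout, $J_0$ is Hurwitz and $(J_0,b)$ is controllable. Continuous-time FORCE with regularization $\alpha>0$ is

$$dr=(J_0r+bz)\,dt+b\sigma\,dB,\qquad \dot w=-G^{-1}ru,\qquad \dot G=rr^\top,\quad G(0)=\alpha I. \tag{1}$$

Here $B$ is a scalar Brownian motion with filtration $\mathcal F_t$, and

$$\sigma(t)=\frac{\sigma_0}{\sqrt{t+3}\,\log(t+3)},\qquad\text{so that}\quad\int_0^\infty\sigma^2\le\sigma_0^2 .$$

The choice $\sigma_0=0$ is the noise-free algorithm. For $\sigma_0>0$ we call the noise a *dither*. Diminishing excitation of this kind is a classical device in adaptive control [9]. The weights satisfy the normal equations

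$$G(t)w(t)=\alpha w(0)+\int_0^t rf\,ds. \tag{2}$$

After training, $w$ is frozen and the network follows $\dot r=J_wr$, where $J_w=J_0+bw^\top$. Define

$$H_w(s)=w^\top(sI-J_0)^{-1}b,\qquad R_\omega=(i\omega I-J_0)^{-1},\qquad h_\omega=R_\omega b,$$

$$\epsilon_\omega(w)=H_w(i\omega)-1,\qquad \tau_\omega(w)=-H_w'(i\omega)=w^\top R_\omega h_\omega .$$

Without an argument, $\epsilon_\omega$ and $\tau_\omega$ refer to $w(t)$. For $\omega'\ne\omega$, the resolvent identity gives

$$R_\omega h_{\omega'}=\frac{h_{\omega'}-h_\omega}{i(\omega-\omega')}. \tag{3}$$

A readout $w$ is *exact* if every $\epsilon_\omega(w)$ vanishes. Then $J_wh_\omega=i\omega h_\omega$, and $r_f=\sum_\omega c_\omega e^{i\omega t}h_\omega$ is a trajectory of the frozen network with output $f$. We set $\delta=r-r_f$, $\chi(s)=\det(sI-J_0)$ and $p(s)=\prod_\omega(s-i\omega)$.

### C. $p$-Dominance

We use the spectral form of dominance [10, Prop. 1]. A matrix $J$ is *strictly $2k$-dominant with rate $\lambda$* if $2k$ of its eigenvalues have real part above $-\lambda$ and all others have real part below $-\lambda$. This is the natural notion of stability for a linear generator of $f$.

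## III. FORCE Learning in General Linear Reservoirs

**Definition 1 (Certificate).** A *certificate* is an exact readout $v$ such that $1-|H_v(i\theta)|^2$ is positive for real $\theta\notin\Omega$ and has zeros of order exactly two on $\Omega$.

**Assumption 1.** We have $n\ge4k$, and a certificate $v$ exists.

This assumption holds throughout the section. The certificate is used only in the analysis.

Let $\mathcal T$ be the affine space of exact readouts whose $\tau_\omega$ are all real. These are the exact readouts for which $|H_w(i\theta)|^2$ is stationary on $\Omega$. For $w\in\mathcal T$, the quotient

$$|\chi(i\theta)|^2\big(1-|H_w(i\theta)|^2\big)\big/p(i\theta)^2 \tag{4}$$

is a monic even polynomial in $\theta$, and it is strictly positive exactly when $w$ is a certificate. Certificates therefore form a relatively open subset of $\mathcal T$.

By (P1), choose $q_\omega=\bar q_{-\omega}$ with $q_\omega^\top h_{\omega'}=\mathbf 1_{\omega=\omega'}$ and $q_\omega^\top b=0$. Let $P=I-\sum_\omega h_\omega q_\omega^\top$, and write

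$$r=\sum_\omega Z_\omega e^{i\omega t}h_\omega+\eta,\qquad \eta=Pr,\qquad a_\omega=Z_\omega-c_\omega .$$

Thus $a_\omega$ is the amplitude error at frequency $\omega$. From (1),

$$\dot Z_\omega=e^{-i\omega t}q_\omega^\top J_0\eta=O(|\eta|). \tag{5}$$

For exact $w$, the kernel of $P$ is $J_w$-invariant, so $PJ_w=K_wP$ for an operator $K_w$ on $\operatorname{Im}P$. The pair $(K_w,b)$ is controllable, and the spectrum of $J_w$ consists of $i\Omega$ and the spectrum of $K_w$.

### A. Energy and Second Moments

The first lemma combines the usual Lyapunov function of recursive least squares [11] with the bounded real lemma [12].

**Lemma III.1 (Energy balance).** There are an exact readout $l$, with $K_l$ Hurwitz, and a matrix $\Pi\succeq0$ with the following properties. Put $\beta=b^\top\Pi b$, $\nu=u-l^\top\delta=(w-l)^\top r$ and

$$V=\delta^\top\Pi\delta+\|w-v\|_G^2 .$$

Then $(l^\top\delta)^2\le\beta V$ and

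$$dV=(\beta\sigma^2-\nu^2)\,dt+2\sigma\,l^\top\delta\,dB. \tag{6}$$

Almost surely, (1) has a global solution, $r$ and $w$ are bounded, $V$ has a finite limit $V_\infty$, $\nu$ and $\eta$ are in $L^2$, and $\eta\to0$. Moreover $\tau_\omega(v)>0$ and

$$\delta^\top\Pi\delta=\sum_\omega\tau_\omega(v)|a_\omega|^2+o(1). \tag{7}$$

*Proof.* For $w=v$, factor (4) as $|\pi(i\theta)|^2$ with $\pi$ real, monic and Hurwitz. By (P1) there is an $l$ with $1-H_l=p\pi/\chi$. It is exact, and $\det(sI-J_l)=p\pi$, so $K_l$ is Hurwitz. Define $\Pi\succeq 0$ by

$$J_0^\top\Pi+\Pi J_0=-vv^\top-ll^\top. \tag{8}$$

Evaluate this form at $h=(i\theta I-J_0)^{-1}b$. Since $1-|H_v|^2=|1-H_l|^2$ on the imaginary axis,

$$2\operatorname{Re}(b^\top\Pi h)=|H_v|^2+|H_l|^2=2\operatorname{Re}H_l .$$

A stable, strictly proper function with zero real part on the axis vanishes. Hence $\Pi b=l$, and Cauchy–Schwarz gives $(l^\top\delta)^2\le\beta V$.

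Multiplying (8) on the left by $h_\omega^*$ now gives $h_\omega^*\Pi=v^\top R_\omega\neq0$. By (3),

$$h_\omega^*\Pi h_{\omega'}=\tau_\omega(v)\mathbf 1_{\omega=\omega'},\qquad\tau_\omega(v)>0. \tag{9}$$

Let $y=v^\top\delta$. We have $d\delta=(J_0\delta+bu)dt+b\sigma dB$ and $(w-v)^\top r=u-y$. Therefore

$$d(\delta^\top\Pi\delta)=(u^2-y^2-\nu^2+\beta\sigma^2)dt+2\sigma l^\top\delta\,dB,\qquad \tfrac{d}{dt}\|w-v\|_G^2=y^2-u^2. \tag{10}$$

Their sum is (6). Thus $V+\int_0^t\nu^2+\beta\int_t^\infty\sigma^2$ is a nonnegative local martingale, and it converges. Since $G\succeq\alpha I$, the weights are bounded, which excludes explosion. It also follows that $\nu\in L^2$ and $V$ converges.

Finally, $d\eta=(K_l\eta+b\nu)dt+b\sigma dB$. The response of this stable filter to $\nu$ is in $L^2$ and tends to zero. Its response to the dither has finite expected squared $L^2$ norm. That response also tends to zero, by integration by parts, because $\int_0^t\sigma dB$ converges. Now (9) shows that $a$, and hence $r$, is bounded, and it gives (7). ∎

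The next lemma is the closed-loop counterpart of the second-moment identity in [7]. Define

$$m_\omega(t)=\int_0^t|Z_\omega|^2ds,\qquad U_\omega(t)=\int_0^t\bar Z_\omega a_\omega\,ds .$$

**Lemma III.2 (Second-moment identity under FORCE).** Almost surely,

$$J_lG+GJ_l^\top=O(1),\qquad G=\sum_\omega m_\omega h_\omega h_\omega^*+O(1),\qquad m_\omega\epsilon_\omega=-U_\omega+O(1). \tag{11}$$

*Proof.* Integrate $d(rr^\top)$ along $dr=(J_lr+b\nu)dt+b\sigma dB$. The boundary, Itô and martingale terms are bounded, since $r$ is bounded and $\sigma\in L^2$. Hence

$$J_lG+GJ_l^\top=-b\mu^\top-\mu b^\top+O(1),\qquad\mu=\int_0^tr\nu\,ds. \tag{12}$$

Because $\eta,\nu\in L^2$, we have $\mu=\sum_\omega A_\omega h_\omega+O(1)$ with $A_\omega=q_\omega^\top\mu$. We bound the $A_\omega$ by computing $PGl$ in two ways.

Let $x_\omega$ satisfy $x_\omega^\top J_l=i\omega x_\omega^\top$ and $x_\omega^\top h_{\omega'}=\mathbf 1_{\omega=\omega'}$. Multiplying (12) by $P$ on the left and $x_\omega$ on the right gives

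$$(K_l+i\omega)PGx_\omega=-A_\omega b+O(1).$$

The functional $l-\sum_\omega x_\omega$ annihilates $\ker P$, and $PGP^\top=O(1)$. Consequently

$$PGl=\sum_\omega A_\omega(-i\omega-K_l)^{-1}b+O(1). \tag{13}$$

For the second computation, integrate $d(e^{-i\omega t}r)$ using (1). This shows that $\int_0^te^{-i\omega s}r\,ds$ is a multiple of $h_\omega$ up to a bounded term. Applying $q_\omega^\top$ identifies the multiple:

$$\int_0^te^{-i\omega s}r\,ds=h_\omega\int_0^tZ_\omega\,ds+O(1). \tag{14}$$

The normal equations (2) then give $PGw=O(1)$. Also, $\|w-l\|_G\le\sqrt V+\|v-l\|_G$ is bounded, because $v-l$ annihilates $\ker P$. By Cauchy–Schwarz, $PG(w-l)=O(1)$, and so $PGl=O(1)$.

Since $n-2k\ge2k$, the vectors in (13) are independent by (P1). Thus $A_\omega=O(1)$, which proves the first claim.

The only eigenvalues of $J_l$ that sum to zero are the simple pairs $\pm i\omega$. The kernel of $X\mapsto J_lX+XJ_l^\top$ is therefore spanned by the matrices $h_\omega h_\omega^*$, and $G$ stays at bounded distance from this span. Computing $q_\omega^\top G\bar q_\omega$ identifies the coefficients and proves the second claim.

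Finally, apply $q_{-\omega}^\top$ to (2) and use (14). The result is $m_\omega(1+\epsilon_\omega)=c_\omega\int_0^t\bar Z_\omega+O(1)$, which is the third claim. ∎

A linear reservoir can fall silent: $r=0$, $w=0$ is an equilibrium of the noise-free algorithm. We exclude the loss of a frequency by an energy threshold. Let

$$V_c=2\min_\omega\tau_\omega(v)|c_\omega|^2,\qquad \mathcal E=\{V_\infty<V_c\}.$$

We measure the size of the slow motion and its dissipation by

$$\Psi=|a|^2+|U|^2/t,\qquad D=|\eta|^2+\Psi/t .$$

**Lemma III.3 (Finite dissipation).** Almost surely on $\mathcal E$, we have $\liminf|Z_\omega|>0$, $m_\omega\asymp t$, $\int_1^\infty D\,dt<\infty$, and

$$\epsilon=O(t^{-1/2}),\qquad \Psi=O(1),\qquad\dot\epsilon=O(1/t),\qquad\dot w=O(1/t+|\eta|), \tag{15}$$

$$|\dot\Psi|+|\dot w|=O(1/t+\sqrt t\,D). \tag{16}$$

*Proof.* The terms $\pm\omega$ in (7) are equal, so $\limsup|a_\omega|<|c_\omega|$ on $\mathcal E$. This proves the first two claims. By (11), $V\ge\sum m_\omega|\epsilon_\omega|^2-O(1)$. Hence $\epsilon=O(t^{-1/2})$ and $U=O(\sqrt t)$.

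Next, $Gq_{-\omega}=m_\omega h_\omega+O(1)$ implies $G^{-1}h_\omega=O(1/t)$. This gives $\dot\epsilon=O(1/t)$ and $\dot w=O((1/t+|\eta|)|u|)$. The remaining bounds in (15) and (16) follow from (5), $\dot U_\omega=\bar Z_\omega a_\omega$, and

$$u=w^\top\delta+\sum_\omega\epsilon_\omega c_\omega e^{i\omega t}=O(|a|+|\eta|+t^{-1/2}). \tag{17}$$

To integrate $D$, put $\phi_\omega=\epsilon_\omega Z_\omega$. Both $\sum\phi_\omega e^{i\omega t}=\nu+O(|\eta|)$ and $\dot\phi=O(1/t+|\eta|)$ are in $L^2$. Freezing $\phi$ on a unit interval and using the independence of the exponentials gives

$$\int_j^{j+1}|\phi|^2\le C\int_j^{j+1}\Big(\Big|\sum_\omega\phi_\omega e^{i\omega t}\Big|^2+|\dot\phi|^2\Big),$$

with $C$ independent of $j$. Thus $\epsilon\in L^2$, and $U/t\in L^2$ by (11). Since $\dot U$ is bounded and $\ddot U=O(|\eta|)$, every term on the right of

$$\int_1^T\frac{|\dot U|^2}{t}=\Big[\frac{U^*\dot U}{t}\Big]_1^T-\int_1^T\frac{U^*\ddot U}{t}+\int_1^T\frac{U^*\dot U}{t^2}$$

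is bounded. As $|a|=O(|\dot U|)$, we obtain $\int_1^\infty|a|^2/t<\infty$. ∎

**Theorem III.4 (Controlled error).** For every $\sigma_0\ge0$, almost surely on $\mathcal E$,

$$\epsilon_\omega=O(t^{-1/2}),\qquad\int_1^\infty\frac{u^2}{t}\,dt<\infty,\qquad\frac1T\int_0^Tu^2dt\to0 .$$

Moreover:

1. If $\sigma_0=0$ and $V(0)<V_c$, then $\mathcal E$ holds, and $\int_t^{t+1}u^2\le2(1+\beta)V(0)$ for all $t\ge0$.
2. If $V(0)\le V_c/4$, then $\mathbb P(\mathcal E)\ge1-8\beta\sigma_0^2/V_c$.

*Proof.* The display follows from Lemma III.3, (17) and Kronecker's lemma. Part 1 follows from (6) and $u=\nu+l^\top\delta$.

For part 2 we may assume $\beta\sigma_0^2\le V_c/4$. Then $\mathbb EV(t)\le V_c/2$, so the martingale in (6) has variance at most $2\beta\sigma_0^2V_c$. Outside $\mathcal E$ its limit is at least $V_c/2$. Chebyshev's inequality finishes the proof. ∎

### B. Convergence of the Weights

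The identity (11) suggests the slow equations $\tau_\omega\dot a_\omega\approx-Z_\omega U_\omega/m_\omega$ and $\dot U_\omega=\bar Z_\omega a_\omega$. They evolve on the time scale $\sqrt t$, and they have a saddle unless $\tau_\omega$ is real and nonnegative. We will show that each escape from the saddle dissipates energy, and that the dither forces too many escapes for the total to be finite.

Avoidance of saddles through noise is a familiar principle [13]. We need the following finite-window form.

**Lemma III.5 (Escape from a saddle).** Let $\Gamma,S\ge1$. Let $M$ be a $d\times d$ matrix and $P_u$ a projection commuting with it, such that $\|M\|\le\Gamma$ and

$$\|e^{-Ms}P_u\|,\ \|e^{Ms}(I-P_u)\|\le\Gamma e^{-2s/\Gamma}\qquad(s\ge0).$$

Let $N(s)$ be deterministic, with $|N|\le\Gamma$ and $|P_uN|\ge1/\Gamma$. Suppose that an adapted process satisfies

$$dX=(MX+F)\,ds+(N+\tilde N)\,dB\quad\text{on }[-S,S].$$

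Let $Q$ be any event on which, throughout this interval,

$$|X|\le\kappa e^{S/\Gamma},\qquad|\tilde N|\le\kappa,\qquad\int_{-S}^S(|F|-\kappa|X|)_+\,ds\le\kappa .$$

Then $\mathbb P(Q)\le C\sqrt\kappa$, where $C$ depends only on $\Gamma$ and $d$.

*Proof.* We may assume that $\kappa$ is small. Replacing $\tilde N$ by $\tilde N\mathbf 1_{|\tilde N|\le\kappa}$ leaves the stochastic integrals unchanged on $Q$. Put $\mathcal K(s)=e^{Ms}(I-P_u)$ for $s>0$ and $\mathcal K(s)=-e^{Ms}P_u$ for $s<0$. Variation of constants gives

$$X(s)=e^{M(s+S)}(I-P_u)X(-S)+e^{M(s-S)}P_uX(S)+\int_{-S}^S\mathcal K(s-s')\big(F\,ds'+(N+\tilde N)\,dB\big).$$

Let $\Upsilon=\sup_se^{-|s|/\Gamma}\,\mathbb E[|X(s)|\mathbf 1_Q]$, which is finite. On $Q$, the boundary terms are at most $2\Gamma\kappa e^{|s|/\Gamma}$. The Itô isometry therefore gives $\Upsilon\le C+C\kappa\Upsilon$, so $\Upsilon\le 2C$. At $s=0$ the same formula yields

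$$\mathbb E\Big[\Big|P_uX(0)+\int_0^Se^{-Ms}P_uN\,dB\Big|\mathbf 1_Q\Big]\le C'\kappa .$$

The integral is Gaussian, independent of $X(0)$, and has variance bounded below. Apply Markov's inequality and (P2) at radius $\sqrt\kappa$. ∎

We apply this lemma on *windows* $I_T=\{t=T+\sqrt T s:|s|\le S\}$ with $S=2\Gamma\log T$. The displacement caused by the dither in one unit of the rescaled time $s$ is of order

$$\rho=T^{1/4}\sigma(T)\asymp T^{-1/4}/\log T .$$

To make constants deterministic, let $\mathcal E_\Lambda\subset\mathcal E$ be the event on which $\int_1^\infty D\le\Lambda$ and, for $t\ge\Lambda$, the upper and lower bounds of Lemmas III.1–III.3 hold with constants $\Lambda$ and $1/\Lambda$. These events increase to $\mathcal E$, up to a null set.

**Theorem III.6 (Convergence of FORCE).** Let $\sigma_0>0$. Almost surely on $\mathcal E$, we have $r-r_f\to0$, $u\to0$, and $w(t)\to w_\infty$. The limit $w_\infty$ is exact, and $\tau_\omega(w_\infty)\in[0,\infty)$ for all $\omega\in\Omega$.

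*Proof.* We first prove that, almost surely on $\mathcal E$,

$$\liminf_{t\to\infty}\Big[\Psi(t)+\max_\omega\operatorname{dist}\big(\tau_\omega,[0,\infty)\big)\Big]=0. \tag{18}$$

Suppose not. Then, for some $\Lambda$, there is an event $\mathcal B\subset\mathcal E_\Lambda$ of positive probability on which the bracket is at least $2/\Lambda$ for all $t\ge\Lambda$. In Steps 1–3, constants are deterministic and independent of $T$ and of a small parameter $\kappa$.

*Step 1: quiet windows.* Call $I_T$ *quiet* if $\int_{I_T}D\le\kappa^2/\sqrt T$. Suppose that $\mathcal B$ occurs, $T$ is large, and $I_T$ is quiet. Since $\Psi\le tD$, the minimum of $\Psi$ on $I_T$ is at most $\kappa^2$. By (16), $\Psi\le C\kappa^2$ on all of $I_T$, and $w$ varies there by at most $C\kappa^2$.

Consequently, for some $\omega$, the value of $\tau_\omega$ at the left endpoint $t_0$ is at distance at least $1/\Lambda$ from $[0,\infty)$. Also $|\tau_\omega|\ge1/(2\Lambda)$ throughout the window. We drop the subscript $\omega$ from $Z,a,U,m,c,\epsilon,\tau$.

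*Step 2: the slow equation.* Let $\xi=e^{-i\omega t}w^\top R_\omega r$. Since $R_\omega(J_0-i\omega I)=-I$,

$$d\xi=e^{-i\omega t}\big[(\epsilon z+\dot w^\top R_\omega r)\,dt+(1+\epsilon)\sigma\,dB\big].$$

By (3) and (15),

$$\xi=\tau Z+O(t^{-1/2}+|\eta|),\qquad e^{-i\omega t}\dot w^\top R_\omega r=\dot\tau Z+O(1/t+|\eta|^2).$$

To remove the oscillating part of $e^{-i\omega t}\epsilon z$, set

$$\varphi=\epsilon\sum_{\omega'\ne\omega}\frac{Z_{\omega'}e^{i(\omega'-\omega)t}}{i(\omega'-\omega)}=O(t^{-1/2}).$$

Then (5) and (15) give $e^{-i\omega t}\epsilon z=\epsilon Z+\dot\varphi+O(1/t+|\eta|^2)$.

Define $\hat a=(\xi-\varphi)/\tau-c$, with $1/\tau$ smoothly cut off for $|\tau|<1/(2\Lambda)$. On the event under consideration, $\hat a=a+O(t^{-1/2}+|\eta|)$. The two terms $\dot\tau Z/\tau$ in $d\hat a$ cancel. Substituting $\epsilon=-U/m+O(1/t)$ from (11), we obtain

$$d\hat a=\Big[-\frac{Z}{\tau m}U+O(1/t+|\eta|^2)\Big]dt+\frac{1+\epsilon}{\tau}e^{-i\omega t}\sigma\,dB,\qquad \dot U=\bar Z\hat a+O(t^{-1/2}+|\eta|). \tag{19}$$

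*Step 3: quiet windows are unlikely.* Condition on $\mathcal F_{t_0}$. In the rescaled time $s$, put

$$X=\frac1\rho\begin{pmatrix}\hat a\\ U/\sqrt T\end{pmatrix},\qquad M=\begin{pmatrix}0&-ZT/(\tau m)\\ \bar Z&0\end{pmatrix}\Bigg|_{t=t_0},\qquad N=\frac{e^{-i\omega t}}{\tau(t_0)}\begin{pmatrix}1\\0\end{pmatrix}.$$

The eigenvalues $\pm\lambda$ of $M$ satisfy $\lambda^2=-|Z|^2T/(\tau m)$, which lies in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. Take $\operatorname{Re}\lambda>0$ and $P_u=(I+M/\lambda)/2$. The first coordinate of $P_uN$ has modulus $1/(2|\tau(t_0)|)$. Thus $M$ and $N$ satisfy the hypotheses of Lemma III.5, with $\Gamma$ independent of $\kappa$ and $T$.

By Step 1, the rescaled coefficients in (19) stay within $C\kappa$ of $M$ and $N$. Also $|X|\le C/\rho\le\kappa T^2=\kappa e^{S/\Gamma}$. The additive errors have total size at most

$$\frac C\rho\int_{I_T}(1/t+|\eta|^2)\,dt=O(T^{-1/4}\log^2T).$$

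Applying the lemma and summing over $\omega$ gives $\mathbb P(\mathcal B,\ I_T\text{ quiet})\le C\sqrt\kappa$.

Fix $\kappa$ so that this bound is at most $\mathbb P(\mathcal B)/2$. Every sufficiently late window then satisfies

$$\mathbb E\Big[\mathbf 1_{\mathcal B}\int_{I_T}D\Big]\ge\frac{\mathbb P(\mathcal B)\,\kappa^2}{2\sqrt T}.$$

The interval $[2^j,2^{j+1}]$ contains at least a constant times $2^{j/2}/j$ disjoint windows. Since $\sum1/j=\infty$, this contradicts $\int_1^\infty D\le\Lambda$. We have proved (18).

*Step 4: from a subsequence to the limit.* By (18) and boundedness, there are times $t_j\to\infty$ with $\Psi(t_j)\to0$ and $w(t_j)\to w_\infty$, where $w_\infty\in\mathcal T$ and all $\tau_\omega(w_\infty)\ge0$. For $v'\in\mathcal T$, let

$$\Phi_t(v')=\sum_\omega\tau_\omega(v')|a_\omega|^2+\|w-v'\|_G^2 .$$

By Lemma III.1, $\Phi_t(v')$ converges almost surely for each certificate $v'$. Certificates are open in $\mathcal T$, and $\Phi_t$ is a quadratic polynomial in $v'$, so finitely many certificates determine it. Hence, almost surely, $\Phi_t(v')$ converges for all $v'\in\mathcal T$ simultaneously.

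By (11),

$$\|w-w_\infty\|_G^2=\sum_\omega m_\omega|\epsilon_\omega|^2+O(|w-w_\infty|^2)=O(\Psi+1/t+|w-w_\infty|^2).$$

Thus $\Phi_{t_j}(w_\infty)\to0$, and therefore $\Phi_t(w_\infty)\to0$. Its terms are nonnegative, so $\|w-w_\infty\|_G\to0$ and $w\to w_\infty$.

The quantity $\|w_\infty-v\|_G$ is nondecreasing and bounded, so $\|w-v\|_G$ converges. Since $\Phi_t(v)$ converges, so does $\sum\tau_\omega(v)|a_\omega|^2$, and its limit along $t_j$ is zero. Hence $\delta\to0$, and $u\to0$ by (17). ∎

### C. Dominance After Training

**Theorem III.7 (Stability of the learned generator).** Let $\sigma_0>0$.

1. Stop training at an independent uniform time $t\in[T,2T]$. On $\mathcal E$, outside an event whose probability tends to zero as $T\to\infty$, the matrix $J_{w(t)}$ is strictly $2k$-dominant with rate $1/(2\log^3T)$. Its dominant eigenvalues match $i\Omega$ to within $T^{-1/(3n)}$.
2. Almost surely on $\mathcal E$, the matrix $J_{w_\infty}$ has no eigenvalue with positive real part.

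*Proof.* It suffices to work on $\mathcal E_\Lambda$. The readout $\hat w=w-\sum\epsilon_\omega q_\omega$ is exact, and

$$d\eta=\Big(K_{\hat w}\eta+b\sum_\omega\epsilon_\omega Z_\omega e^{i\omega s}\Big)ds+b\sigma\,dB .$$

Put $L=\log^3T$, and freeze $\hat w,\epsilon,Z$ at time $t$. On $[t,t+L]$ we get

$$d\eta=\big(K\eta+b(\Delta_0+\Delta_1)\big)ds+b\sigma\,dB,$$

where $K=K_{\hat w(t)}$ and $\Delta_0$ are $\mathcal F_t$-measurable. By (5) and (15),

$$\|\Delta_1\|_{L^2}\le CL^2\Big(\frac1T+\int_t^{t+L}|\eta|^2\Big).$$

Let $\mathcal U_t$ be the event that $K$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge-1/L$. On this event, choose a unit left eigenvector $x$ measurably. Controllability and compactness bound $|x^*b|$ below when $|w(t)|\le\Lambda$. We have

$$\frac{x^*\eta(t+L)}{x^*b}=(\mathcal F_t\text{-measurable})+\int_t^{t+L}e^{\lambda(t+L-s)}(\Delta_1\,ds+\sigma\,dB).$$

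Let $\Sigma^2=\int_0^Le^{2s\operatorname{Re}\lambda}ds\ge L/8$. The stochastic integral is conditionally Gaussian, with standard deviation at least a constant times $\Sigma/(\sqrt T\log T)$. The $\Delta_1$ integral is at most $\Sigma\|\Delta_1\|_{L^2}$. Thus (P2) gives, for every $\kappa>0$,

$$\mathbb P(\mathcal U_t\cap\mathcal E_\Lambda)\le C\kappa+\mathbb P(\mathcal E_\Lambda,\ Y_t>\kappa),\qquad Y_t=\sqrt T\log T\Big(\frac{|\eta(t+L)|}{\sqrt L}+\|\Delta_1\|_{L^2}\Big).$$

On $\mathcal E_\Lambda$, the average of $Y_t$ over $[T,2T]$ is $O(\log^{-1/2}T)$. Hence the average of $\mathbb P(\mathcal U_t\cap\mathcal E_\Lambda)$ tends to zero.

Outside $\mathcal U_t$, the spectrum of $J_{\hat w(t)}$ consists of $i\Omega$ and points to the left of $-1/L$. Since $|w-\hat w|=O(T^{-1/2})$, part 1 follows from (P3). If $J_{w_\infty}$ has an eigenvalue with positive real part, then $\mathcal U_t$ holds for all large $t$. That event therefore has probability zero within $\mathcal E$. ∎

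The dither cannot be dropped from Theorem III.7. Pole placement provides exact readouts with unstable modes. If the noise-free algorithm starts from one of them with $r(0)=r_f(0)$, it never changes the weights, although $V(0)<V_c$ for small $\alpha$.

Theorem III.6 also identifies an implicit bias. Fitting the target only requires $H_w(i\omega)=1$. FORCE additionally makes the open-loop gain stationary at each target frequency, with nonnegative group delay.

The closest convergence theorems are those of Landau [11] and Ljung [14] for output-error identification. Their hypothesis, strict positive realness of $(1-H_v)^{-1}-\tfrac12$, forces $|H_v|<1$ on the imaginary axis and excludes every exact readout. In their setting, an energy balance puts the error in $L^2$. Here it controls only $\nu$, which does not detect a constant amplitude or phase error. Lemma III.2 supplies the missing information.

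In reservoir computing, [6], [7] and [15] describe the modes created by fitting a readout to a target-driven reservoir, and [16] relates linear reservoirs to frequency-domain interpolation. Mean-field treatments address the stability of trained networks [5], [17], [18] and the course of closed-loop learning [19], [20]. Theorems III.4–III.7 apply to the coupled learning equations themselves, at finite $n$ and for infinite time.

## IV. Gaussian and Minimal Reservoirs

### A. Convergence in Large Gaussian Reservoirs

Let $J_0=-I+gW$ with $0<g<1$, where $W$ has independent $\mathcal N(0,1/n)$ entries. Let $b$ and $r(0)$ be standard Gaussian vectors, independent of each other and of $W$, and let $w(0)=0$. This is the linear model of [6]. The initial state is far from the target orbit, so the main task is to find a certificate that assigns it little energy.

**Theorem IV.1 (FORCE learns every finite sum of sinusoids).** There are $c,C>0$, depending only on $f$ and $g$, such that with probability tending to one as $n\to\infty$, the following hold for all $0<\alpha\le cn$.

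1. Assumption 1 is satisfied.
2. If $\sigma_0=0$, then $\mathcal E$ holds, and $\sup_{t\ge0}\int_t^{t+1}u^2\le C\alpha/n+o_n(1)$.
3. If $\sigma_0>0$, then $\mathcal E$ has probability at least $1-C\sigma_0^2$ over the dither. Theorems III.4, III.6 and III.7 apply on this event.

*Proof.* By Theorem III.4, it suffices to construct a certificate with $V_c$ fixed, $\beta\le C$, and $V(0)\le C\alpha/n+o_n(1)$. Controllability holds almost surely. We use the variable $\zeta=1/(1+s)$, in which the closed right half-plane becomes the disc $\mathbb D_0=\{|\zeta-\frac12|\le\frac12\}$. Put $\zeta_\omega=1/(1+i\omega)$.

*Step 1: a polynomial certificate.* Let $Y(s)=\sum_js/(s^2+\omega_j^2)$ and $F_0=Y/(1+Y)$. The real part of $Y$ is nonnegative in the right half-plane and zero on the axis. Hence $F_0$ is analytic near $\mathbb D_0$, vanishes at $\zeta=0$, and satisfies, as a function of $s$,

$$F_0(i\omega)=1,\qquad F_0'(i\omega)=-2,\qquad 1-|F_0(i\theta)|^2\ge c_0\min\{1,\operatorname{dist}(\theta,\Omega)^2\}. \tag{20}$$

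The inequality persists, with a smaller constant, under any sufficiently small analytic perturbation near $\mathbb D_0$ that preserves the values and first derivatives at the $\zeta_\omega$.

Approximate $F_0$ by a Taylor polynomial about $\zeta=\frac12$. Restore those values and derivatives, and the zero at the origin, by Hermite interpolation. This gives a real polynomial $F=\sum_{j<m}\gamma_j\zeta^{j+1}$, with $m\ge4k$, that satisfies (20). The function

$$\tilde F=\sum_\omega c_\omega\frac{1-F}{s-i\omega}=\sum_\omega c_\omega\zeta\zeta_\omega\frac{1-F(\zeta)}{\zeta_\omega-\zeta}$$

is also a real polynomial, which we write as $\sum_{j<m}\tilde\gamma_j\zeta^{j+1}$.

*Step 2: realization.* For each fixed $j$, we have $\|W^j\|\le j+2$ with probability tending to one [21]. For fixed $j,j'$, we have $n^{-1}\operatorname{tr}((W^j)^\top W^{j'})\to\mathbf 1_{j=j'}$ in probability [22]. By the variance bound for Gaussian quadratic forms, any fixed finite family of the vectors $W^jb/\sqrt n$ and $W^jr(0)/\sqrt n$ is asymptotically orthonormal.

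Fix $1<\varrho<\varrho'<1/g$. Applying the norm bound to one large power and using submultiplicativity gives $\|(gW)^j\|\le C\varrho'^{-j}$ for all $j$, with probability tending to one. Then $J_0$ is Hurwitz, and

$$(sI-J_0)^{-1}=\sum_{j\ge0}\zeta^{j+1}(gW)^j\qquad\text{on }\mathbb D=\{|\zeta|\le\varrho\}.$$

Set

$$v=\frac1n\sum_{j<m}g^{-j}W^j\big(\gamma_jb+\tilde\gamma_jr(0)\big).$$

Then $|v|^2\le C/n$ and, uniformly on $\mathbb D$ in probability,

$$H_v\to F,\qquad v^\top(sI-J_0)^{-1}r(0)\to\tilde F. \tag{21}$$

The affine map from $(\gamma_j)$ to the values and derivatives of $H_v$ at $i\omega_1,\dots,i\omega_k$ converges to a surjective linear map. An $o_n(1)$ change of the $\gamma_j$ therefore makes these data agree exactly with (20), while preserving (21). Now $H_v$ satisfies (20) uniformly in $n$. So $v$ is a certificate, with $V_c=4\min|c_\omega|^2$.

For $x\in\mathbb R^n$, write $\hat y_x=v^\top(sI-J_0)^{-1}x$. The resolvent identity gives $v^\top(sI-J_0)^{-1}h_\omega=(1-H_v)/(s-i\omega)$. By the choice of $\tilde F$ and the maximum principle,

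$$\sup_{\mathbb D}|\hat y_{\delta(0)}|\to0,\qquad\sup_{\mathbb D}|\hat y_b|\le C. \tag{22}$$

*Step 3: the initial energy.* We claim that $x^\top\Pi x\le C\sup_{\mathbb D}|\hat y_x|^2$, with $C$ independent of $n$. Drive $\dot\delta=J_0\delta+bu$, $\delta(0)=x$, by an arbitrary $u\in L^2$. Integrating the first identity in (10) gives

$$x^\top\Pi x=\|y\|_{L^2}^2-\|u\|_{L^2}^2+\|\nu\|_{L^2}^2 .$$

In Laplace transforms, $\hat y=\hat y_x+H_v\hat u$ and $\hat\nu=(1-H_l)\hat u-l^\top(sI-J_0)^{-1}x$. The rational function $1-H_l=p\pi/\chi$ is outer. By Beurling's theorem, its multiples are dense in the Hardy space $H^2$ of the right half-plane [23]. Thus $\|\nu\|_{L^2}$ can be made arbitrarily small.

Choose $\psi\in\operatorname{span}\{(1-i\theta)^{-j}:1\le j\le2k\}$ to agree with $\bar H_v\hat y_x$ on $\Omega$. It is orthogonal to $H^2$, so it can be subtracted from the cross term in Parseval's identity. Completing the square in $\hat u$ gives

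$$x^\top\Pi x\le\frac1{2\pi}\int_{\mathbb R}\Big(|\hat y_x|^2+\frac{|\bar H_v\hat y_x-\psi|^2}{1-|H_v|^2}\Big)d\theta .$$

By Cauchy's estimates, $|\hat y_x|$ and $|\bar H_v\hat y_x-\psi|$ are at most $C\sup_{\mathbb D}|\hat y_x|/(1+|\theta|)$. The latter is also at most $C\sup_{\mathbb D}|\hat y_x|\operatorname{dist}(\theta,\Omega)$. The claim follows from (20).

Together with (22), this gives $\beta\le C$ and $V(0)\le o_n(1)+C\alpha/n$. ∎

The condition $\alpha\le cn$ agrees with the recommendation in [1] to take the regularization much smaller than the number of neurons. Part 2 proves, for this model, the observation there that the error is small from the start of training.

### B. Failure in Minimal Reservoirs

If $n=2k$, there is a unique exact readout $v$, and $J_v$ has spectrum $i\Omega$. Teacher forcing finds it: when $f$ is fed back, $r-r_f\to0$ and $G/t$ has an invertible limit, so (2) gives $w\to v$. FORCE behaves differently.

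**Theorem IV.2 (A solution that FORCE cannot reach).** Let $n=2k$ and $\sigma_0>0$. Suppose that $\operatorname{Re}\chi(i\omega)\ne0$ for all $\omega\in\Omega$. Then, for every $\alpha$ and every initialization, $\mathbb P(u(t)\to0)=0$.

*Proof.* Here $1-H_v=p/\chi$. The constants $\tau_\omega:=\tau_\omega(v)=p'(i\omega)/\chi(i\omega)$ are nonreal, because $p'(i\omega)$ is nonzero and imaginary. By (3), the basis dual to $(h_\omega)$ is $q_\omega^\top=v^\top R_\omega/\tau_\omega$, so $q_\omega^\top b=1/\tau_\omega$.

Define $Z$ and $a$ as before, now with $\eta=0$, and put $U_\omega=-q_{-\omega}^\top G(w-v)$. Equations (1) and (2) give

$$da_\omega=\frac{e^{-i\omega t}}{\tau_\omega}\Big(\sum_{\omega'}\epsilon_{\omega'}Z_{\omega'}e^{i\omega't}dt+\sigma\,dB\Big),\qquad\dot U_\omega=\bar Z_\omega\sum_{\omega'}a_{\omega'}e^{i(\omega'-\omega)t}.$$

Almost surely on $\{u\to0\}$, we have $\delta\to0$ and $G/t\to\sum|c_\omega|^2h_\omega h_\omega^*$. Hence $\epsilon_\omega=-U_\omega/(|c_\omega|^2t)+o(|U|/t)$.

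On the window $I_T$, the vector $X=\rho^{-1}(a,U/\sqrt T)$ therefore satisfies $|X|\le T$ for large $T$ and, in rescaled time,

$$dX=\big(M+\tilde M(t)+o(1)\big)X\,ds+(N+o(1))\,dB .$$

Here $\tilde M$ is a fixed trigonometric polynomial in $t$ with mean zero. The blocks of $M$ and $N$ are

$$\begin{pmatrix}0&-1/(\tau_\omega\bar c_\omega)\\ \bar c_\omega&0\end{pmatrix}\qquad\text{and}\qquad\frac{e^{-i\omega t}}{\tau_\omega}\begin{pmatrix}1\\0\end{pmatrix}.$$

The eigenvalues $\pm(-1/\tau_\omega)^{1/2}$ are not imaginary, and $|P_uN|$ is bounded below as in Theorem III.6. Let $\Theta$ be a bounded primitive of $\tilde M$ in $t$. Replacing $X$ by $(I-T^{-1/2}\Theta)X$ removes $\tilde M$ and changes only the $o(1)$ terms.

Thus, for any $\kappa>0$, the hypotheses of Lemma III.5 hold for all large $T$, almost surely on $\{u\to0\}$. Fatou's lemma gives $\mathbb P(u\to0)\le C\sqrt\kappa$. Let $\kappa\to0$. ∎

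*Example (two neurons).* For one sinusoid and $n=2$, we have $\operatorname{Re}\chi(i\omega)=\det J_0-\omega^2$. Unless the reservoir is tuned so that $\det J_0=\omega^2$, the FORCE error almost surely fails to vanish, however weak the dither. The existence of a stable exact solution therefore cannot replace Assumption 1.

## V. Towards FORCE Learning in Nonlinear Reservoirs

The energy balance needs one linear certificate among the available readouts. The other features need not be linear. Attach to the reservoir a population

$$\dot x=-x+W'\tanh x+W''r+b'z$$

with arbitrary weights, including chaotic ones. Run FORCE on the joint features $\tilde r=(r,\tanh x)$, and extend $v$ and $q_\omega$ by zeros.

**Corollary V.1 (Controlled error with nonlinear features).** Suppose that the linear block satisfies Assumption 1, that $\sigma_0=0$, and that $V(0)<V_c$. Then $\int_t^{t+1}u^2\le2(1+\beta)V(0)$ for all $t$, and $T^{-1}\int_0^Tu^2\to0$.

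*Proof.* With $\nu=u-l^\top\delta$, the identities (10) are unchanged. As before, they give global existence, the first claim, boundedness of $r$, $\nu,\eta\in L^2$, and $\liminf|Z_\omega|>0$.

The normal equations give $G(w-v)=\text{const}-\int_0^t\tilde ry$. Apply $q_{-\omega}^\top$. Since $\|q_\omega\|_G=O(\sqrt t)$ and $\|w-v\|_G$ is bounded,

$$\int_0^t\bar Z_\omega e^{-i\omega s}y\,ds=O(\sqrt t).$$

Now $y=\sum a_{\omega'}e^{i\omega's}+O(|\eta|)$ and $\int_0^t|\eta|=o(\sqrt t)$. Integrating the terms with $\omega'\ne\omega$ by parts, using (5), gives $U=O(\sqrt t)$. Therefore

$$\int_0^T|\dot U|^2=[U^*\dot U]_0^T-\int_0^TU^*\ddot U=o(T).$$

Hence $\int_0^T|a|^2=o(T)$, and the result follows from $u=\nu+l^\top\delta$. ∎

## VI. Discussion

We have shown that FORCE learns every finite sum of sinusoids in a large Gaussian linear reservoir, and that it fails in a generic minimal reservoir even though a stable exact solution exists. The convergence proof combines an energy balance with a second-moment identity precise enough to separate the target frequencies.

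The results concern continuous-time learning. Without dither we prove a uniformly small error, mean-square convergence, and asymptotically exact readouts, but not convergence of the weights. With dither we prove strict dominance at typical stopping times, but do not exclude additional imaginary eigenvalues in the limit. Convergence in a fully nonlinear chaotic reservoir, with no linear block, remains open.

## References

[1] D. Sussillo and L. F. Abbott, "Generating coherent patterns of activity from chaotic neural networks," *Neuron* 63, 2009.

[2] R. Laje and D. V. Buonomano, "Robust timing and motor patterns by taming chaos in recurrent neural networks," *Nature Neuroscience* 16, 2013.

[3] W. Nicola and C. Clopath, "Supervised learning in spiking neural networks with FORCE training," *Nature Communications* 8, 2017.

[4] H. Jaeger and H. Haas, "Harnessing nonlinearity: Predicting chaotic systems and saving energy in wireless communication," *Science* 304, 2004.

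[5] D. Qian and I. Fiete, "Fundamental performance bounds on time-series generation using reservoir computing," arXiv:2410.20393, 2024.

[6] L. Susman, F. Mastrogiuseppe, N. Brenner and O. Barak, "Quality of internal representation shapes learning performance in feedback neural networks," *Physical Review Research* 3, 2021.

[7] N. Kaplan, A. Padoan and A. Bizyaeva, "On dominant manifolds in reservoir computing networks," arXiv:2604.05967, 2026.

[8] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[9] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[10] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Automatic Control* 64, 2019.

[11] I. D. Landau, "Unbiased recursive identification using model reference adaptive techniques," *IEEE Trans. Automatic Control* 21, 1976.

[12] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

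[13] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability* 18, 1990.

[14] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Automatic Control* 22, 1977.

[15] V. Hakim and A. Karma, "Theory of temporal pattern learning in echo state networks," *PNAS Nexus* 5, pgag198, 2026.

[16] D. Saqib and A. Padoan, "The internal model principle in reservoir computing," arXiv:2610.08987, 2026.

[17] A. Rivkind and O. Barak, "Local dynamics in trained recurrent neural networks," *Physical Review Letters* 118, 2017.

[18] F. Mastrogiuseppe and S. Ostojic, "A geometrical analysis of global stability in trained feedback networks," *Neural Computation* 31, 2019.

[19] S. J. Fournier and P. Urbani, "Statistical physics of learning in high-dimensional chaotic systems," *J. Statistical Mechanics*, 113301, 2023.

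[20] V. Vaidya, "Learning-induced dynamical transition in recurrent neural networks," arXiv:2609.19288, 2026.

[21] Z. D. Bai and Y. Q. Yin, "Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang," *Probability Theory and Related Fields* 73, 1986.

[22] D. Voiculescu, "Limit laws for random matrices and free products," *Inventiones Mathematicae* 104, 1991.

[23] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
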